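# Fundamentality of Ridge Functions by Reflection

Claude

*Autonomous unpublished manuscript*

Let $1\le d\le n-1$ and let $\Omega$ be a set of real $d\times n$ matrices. Lin and Pinkus proved that the functions $g(A\mathbf x)$, with $A\in\Omega$ and $g$ continuous, span a dense subspace of $C(\mathbb R^n,\mathbb R)$, for uniform convergence on compact sets, exactly when no nonzero homogeneous polynomial vanishes on all the row spaces of these matrices. We give a short proof of this theorem. The new part is the proof of necessity, which rests on the symmetry of a ball and uses no Fourier transform, test function, derivative, or smoothing. It also yields an explicit lower bound for the error of approximation.

## 1. Introduction

A ridge function on $\mathbb R^n$ depends on $\mathbf x$ only through one inner product $\mathbf a\cdot\mathbf x$. More generally, one allows $d$ inner products and considers $g(A\mathbf x)$, where $A$ is a real $d\times n$ matrix. For the role of these functions in tomography, statistics, and neural networks, see [4, 10]. A set $\Omega$ of such matrices determines the linear space

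$$\mathcal M(\Omega)=\operatorname{span}\{g(A\mathbf x): A\in\Omega,\ g\in C(\mathbb R^d,\mathbb R)\}.$$

The sets $\Omega$ for which this space is dense in $C(\mathbb R^n,\mathbb R)$ were found by Vostrecov and Kreines [11] for $d=1$, and by Lin and Pinkus [7, Theorem 2.1] for all $d$. In Section 2 we prove the general theorem, quoting only the Weierstrass approximation theorem. In Section 3 we obtain from the same proof an error bound on balls, and the density criterion on compact sets with nonempty interior.

The sufficiency half of the theorem is linear algebra. We give the usual argument in shortened form and claim no novelty for it. The analysis lies in the necessity half, where a homogeneous polynomial $p$ vanishing on the row spaces must be turned into an obstruction to approximation. Lin and Pinkus apply $p(D)$ to a smooth function of compact support, and use the Fourier transform to show that the result annihilates $\mathcal M(\Omega)$. The later account [9, Example 6.5] follows the same course, and by [7, Remark 2.1] the proof in [11] is similar. The shortest variant known to us regards each $g(A\mathbf x)$ as a distributional solution of $p(D)u=0$; this point of view is used in [8]. The dual question, whether a measure is determined by a family of its projections, is treated in [2] and [12, Section 2.1].

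Our proof replaces this analysis by a change of variables. If $p$ has degree $k$, we integrate $f(\mathbf y_1+\cdots+\mathbf y_k)$ against the multilinear part of $p(\mathbf y_1+\cdots+\mathbf y_k)$, with each $\mathbf y_j$ ranging over a ball. For $f=p$ we get the integral of a square. For $f(\mathbf x)=g(A\mathbf x)$, reflection in the row space of $A$ shows that we get zero. The remarks after the proof compare it with the earlier arguments and name the sources of its ingredients.

## 2. Main Result and Proof

Throughout, $1\le d\le n-1$, and $\Omega$ is any nonempty set of real $d\times n$ matrices. (For empty $\Omega$ the theorem is trivial.) As in [7], $L(A)$ is the row space of $A$,

$$L(\Omega)=\bigcup_{A\in\Omega}L(A),$$

and $H_k^n$ is the space of real homogeneous polynomials of degree $k$ in $n$ variables. For $\mathbf m\in\mathbb Z_+^n$ we write $|\mathbf m|=\sum m_i$, $\mathbf m!=\prod m_i!$, and $\mathbf x^{\mathbf m}=\prod x_i^{m_i}$. The closed Euclidean unit ball of $\mathbb R^n$ is denoted by $B$.

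**Theorem 2.1** (Lin and Pinkus). *Give $C(\mathbb R^n,\mathbb R)$ the topology of uniform convergence on compact sets. Then $\mathcal M(\Omega)$ is dense if and only if $L(\Omega)$ is not contained in the zero set of any nonzero homogeneous polynomial.*

*Proof.* $(\Rightarrow)$. Suppose that $p\in H_k^n\setminus\{0\}$ vanishes on $L(\Omega)$. Then $k\ge1$. We show that $p$ itself is not in the closure of $\mathcal M(\Omega)$.

For $\mathbf y_1,\dots,\mathbf y_k\in\mathbb R^n$, let $P(\mathbf y_1,\dots,\mathbf y_k)$ be the coefficient of $t_1\cdots t_k$ in $p(t_1\mathbf y_1+\cdots+t_k\mathbf y_k)$. Then $P$ is linear in each $\mathbf y_j$, and it vanishes when all the $\mathbf y_j$ lie in one subspace $L(A)$, $A\in\Omega$. Also $P\ne0$, since $P(\mathbf x,\dots,\mathbf x)=k!\,p(\mathbf x)$. Define a continuous linear functional on $C(\mathbb R^n,\mathbb R)$ by

$$l(f)=\int_{B^k}P(\mathbf y_1,\dots,\mathbf y_k)\,f(\mathbf y_1+\cdots+\mathbf y_k)\,d\mathbf y_1\cdots d\mathbf y_k. \tag{2.1}$$

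Each term in the expansion of $p(\mathbf y_1+\cdots+\mathbf y_k)$ has degree $k$, so it is either linear in every $\mathbf y_j$ or independent of some $\mathbf y_j$. The terms of the first kind add up to $P$. Those of the second kind contribute nothing to (2.1), because $P$ is odd in $\mathbf y_j$. Hence

$$l(p)=\int_{B^k}P^2>0 .$$

Now let $f(\mathbf x)=g(A\mathbf x)$ with $A\in\Omega$. Let $R$ be the reflection equal to $I$ on $L(A)$ and to $-I$ on $L(A)^\perp=\ker A$. It preserves $B$ and volume, and $AR=A$. The substitution $\mathbf y_1\mapsto R\mathbf y_1$ therefore leaves the factor $f(\mathbf y_1+\cdots+\mathbf y_k)$ as it is. So (2.1) keeps its value if the first argument of $P$ is replaced by $R\mathbf y_1$. By linearity, it also keeps its value if that argument is replaced by the average

$$\pi\mathbf y_1=\tfrac12(\mathbf y_1+R\mathbf y_1)\in L(A).$$

Treating $\mathbf y_2,\dots,\mathbf y_k$ in turn in the same way, we obtain

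$$l(f)=\int_{B^k}P(\pi\mathbf y_1,\dots,\pi\mathbf y_k)\,f(\mathbf y_1+\cdots+\mathbf y_k)\,d\mathbf y_1\cdots d\mathbf y_k=0 .$$

Thus $l$ vanishes on $\overline{\mathcal M(\Omega)}$ but not at $p$.

$(\Leftarrow)$. Fix $k\ge0$. If $\mathbf a\in L(A)$, then $\mathbf a\cdot\mathbf x$ is a linear function of $A\mathbf x$. So $(\mathbf a\cdot\mathbf x)^k\in\mathcal M(\Omega)$ whenever $\mathbf a\in L(\Omega)$. Let $\lambda$ be a linear functional on $H_k^n$ that vanishes on these powers. Then

$$\lambda\big((\mathbf a\cdot\mathbf x)^k\big)=\sum_{|\mathbf m|=k}\frac{k!}{\mathbf m!}\,\lambda(\mathbf x^{\mathbf m})\,\mathbf a^{\mathbf m}$$

is a homogeneous polynomial in $\mathbf a$ that vanishes on $L(\Omega)$. By hypothesis its coefficients are zero, so $\lambda=0$. The powers therefore span the finite-dimensional space $H_k^n$. Hence every polynomial belongs to $\mathcal M(\Omega)$, and the polynomials are dense by the Weierstrass theorem. ∎

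*Remark 2.1.* The proof of necessity in [7] needs a test function $\phi$, the Fourier transform of $p(D)\phi$, the identification of its restriction to $L(A)$ with the transform of a marginal, and the uniqueness theorem for Fourier transforms.

The distributional variant is quick to state and avoids the Fourier transform. Written out, it still needs a test function, the chain rule to show that $p(D)[g(A\mathbf x)]=0$ for smooth $g$, a $k$-fold integration by parts, and an approximation argument to pass from smooth to continuous $g$.

None of these steps occurs above. The weight in (2.1) is a polynomial read off from $p$, and a continuous $g$ is handled directly. Beyond linearity and positivity, the only property of the integral that we use is its invariance under reflections.

*Remark 2.2.* The plan of exhibiting an annihilating functional is that of [7], and the separate ingredients of (2.1) are old.

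- The form $P/k!$ is the classical polar form of $p$. Its orthogonality to functions that omit a variable is familiar from the Hoeffding decomposition, which goes back to [3].
- The reflection step says that each section of $B$ perpendicular to a subspace has its centroid in that subspace. In statistics this is the linearity condition satisfied by spherically symmetric distributions; see Li [6].
- The use of a first moment in place of a derivative appears in Lanczos [5].

The last item explains how (2.1) is related to the earlier functionals. If $w(\mathbf y)=\frac12\max\{1-\|\mathbf y\|^2,0\}$ and $f$ is smooth, then integration by parts gives $l(f)=k!\int (p(D)f)\,w^{*k}$, where $w^{*k}$ is the $k$-fold convolution power of $w$. This identity plays no part in the proof. What we have not seen elsewhere is the formula (2.1) and its use to prove the theorem by symmetry.

## 3. Consequences and Remarks

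Nothing in this section is needed for Theorem 2.1. We first note that the ball in (2.1) may be moved and its measure changed.

Let $p\in H_k^n\setminus\{0\}$ vanish on $L(\Omega)$, and let $P$ be as above. Take $\mathbf z\in\mathbb R^n$ and a compactly supported probability measure $\mu$ on $\mathbb R^n$ that is invariant under all orthogonal maps. Then, for every $f\in\mathcal M(\Omega)$,

$$\int P(\mathbf y_1,\dots,\mathbf y_k)\,(p-f)(\mathbf z+\mathbf y_1+\cdots+\mathbf y_k)\,d\mu^k=\int P^2\,d\mu^k, \tag{3.1}$$

where $\mu^k$ is the product measure. Indeed, the substitutions made in Section 2 preserve $\mu$, and $\mathcal M(\Omega)$ is invariant under translation. Moreover, $p(\mathbf z+\mathbf x)-p(\mathbf x)$ has degree less than $k$ in $\mathbf x$, so it produces only terms independent of some $\mathbf y_j$.

**Proposition 3.1.** *Suppose that $p(\mathbf x)=\sum_{|\mathbf m|=k}c_{\mathbf m}\mathbf x^{\mathbf m}$ is nonzero and vanishes on $L(\Omega)$. If $K$ is any closed ball of radius $r>0$ and $f\in\mathcal M(\Omega)$, then*

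$$\max_K|p-f|\ \ge\ \Big(\frac{r}{k\sqrt n}\Big)^{k}\Big(k!\sum_{|\mathbf m|=k}\mathbf m!\,c_{\mathbf m}^2\Big)^{1/2}.$$

*Proof.* Let $\mathbf z$ be the center of $K$, and let $\mu$ be normalized surface measure on the sphere $\|\mathbf y\|=r/k$. The points at which $p-f$ is evaluated in (3.1) then lie in $K$. The Cauchy–Schwarz inequality gives

$$\max_K|p-f|\ge\Big(\int P^2\,d\mu^k\Big)^{1/2}.$$

Write $y_{j,i}$ for the $i$th coordinate of $\mathbf y_j$. The products $y_{1,i_1}\cdots y_{k,i_k}$ are mutually orthogonal in $L^2(\mu^k)$, and each has norm $(r/(k\sqrt n))^k$. If each index $i$ occurs $m_i$ times among $i_1,\dots,i_k$, the coefficient of this product in $P$ is $\mathbf m!\,c_{\mathbf m}$. For a given $\mathbf m$ there are $k!/\mathbf m!$ such products. Summing the squares gives the stated bound. ∎

The next statement is an instance of the extension indicated in [7, Remark 2.3].

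**Corollary 3.2.** *Let $K\subset\mathbb R^n$ be compact with nonempty interior, and let $X$ be $C(K)$ or $L^q(K)$, $1\le q<\infty$. The restrictions to $K$ of the functions in $\mathcal M(\Omega)$ are dense in $X$ if and only if no nonzero homogeneous polynomial vanishes on $L(\Omega)$.*

*Proof.* If no such polynomial exists, then $\mathcal M(\Omega)$ contains all polynomials, and these are dense in $X$.

If $p$ is such a polynomial, of degree $k$, choose a closed ball in $K$ with center $\mathbf z$ and radius $r>0$. Let $\mu$ be normalized Lebesgue measure on $(r/k)B$. The right side of (3.1) is then a positive constant. Integrating first in $\mathbf y_1$, we see that the left side is at most $C\|p-f\|_{L^1(K)}$, with $C$ independent of $f$. So $p$ is at a positive distance from $\mathcal M(\Omega)$ in $L^1(K)$, and hence in $X$. ∎

*Remark 3.1.* For finite $\Omega$, an alternating sum of values at the points $\mathbf z+\sum\varepsilon_j\mathbf b_j$, $\varepsilon_j\in\{0,1\}$, annihilates $\mathcal M(\Omega)$ when the $\mathbf b_j$ are suitably chosen; see Braess and Pinkus [1] and [7, Lemma 5.1]. Formula (2.1) has a similar shape, with balls in place of pairs of points.

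For general $\Omega$ the integral cannot be replaced by a finite sum. Take $n=3$, $d=1$, and $\Omega=\{(1,t,t^2):t\in\mathbb R\}$. The polynomial $x_1x_3-x_2^2$ vanishes on $L(\Omega)$, so $\mathcal M(\Omega)$ is not dense. Yet on any given finite set, the function $x_1+tx_2+t^2x_3$ is one-to-one for all but finitely many $t$. Thus $\mathcal M(\Omega)$ interpolates arbitrary data on that set, and no nonzero finite combination of point evaluations annihilates it.
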